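\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2.5cm]{geometry}
\newcommand{\A}{\mathcal{A}}
\newcommand{\SL}{\mathcal{SL}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\del}{\operatorname{del}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}{Claim}
\newtheorem*{conjecture}{Conjecture}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\setlist{noitemsep}

\title{The duration of the Avoider-Enforcer game\\ on hypergraphs of small rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Avoider-Enforcer game on a hypergraph $H$, two players alternately pick vertices, and Avoider tries not to pick all the vertices of an edge. We ask how close to the end she can get, and whether she could decide in advance which vertices to leave. Let $\rho(H)$ be the least $r$ such that she wins when the game stops, after one of her moves, with $r$ vertices left. Let $\del(H)$ be the least number of vertices whose deletion lets her win as last player. We first show that $\rho$ is additive over disjoint unions and that $\rho\le\del$. We then prove that $\del\le 2\rho$ in rank~2, which is tight, and that $\del\le C\rho$ for all hypergraphs of rank~3, where $C$ is an absolute constant. In rank~4, we construct hypergraphs with $\rho\le 2$ and arbitrarily large $\del$.
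\end{abstract}

\section{Introduction}

The theory of positional games goes back to Hales and Jewett \cite{HJ} and to Erd\H{o}s and Selfridge \cite{ES}. Two players share out the vertices of a hypergraph by picking them one at a time, and the result depends on who \emph{fills} an edge, that is, picks all of its vertices. In the \emph{Avoider-Enforcer} convention \cite{Lu,HKS}, Avoider loses if she fills an edge and wins otherwise. Deciding the winner is NP-hard \cite{MS}, and in fact PSPACE-complete \cite{GO}.

Galliot, Gledel and Parreau \cite{GGP} showed that these games are best classified by who plays last. There are three \emph{outcomes}: Avoider always wins ($\A$), the second-to-last player wins ($\SL$), or Enforcer always wins ($\E$). They gave a table for the outcome of a disjoint union, and they characterised the outcome in rank~2, as well as the outcome $\A$ for linear hypergraphs of rank~3. They also observed that a player who does not play last can leave a vertex of their choice to the opponent, but that choosing it at the start may be a mistake. For instance, the cycle $C_5$ has outcome $\SL$, yet no deletion of a single vertex gives it outcome $\A$.

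When Enforcer wins, one may ask how long Avoider can hold out. This was first studied by Hefetz, Krivelevich, Stojakovi\'c and Szab\'o \cite{HKSS}, for specific games on the edges of a complete graph; see also \cite{BS}. For a general hypergraph, the size of a largest set containing no edge determines the duration up to a factor of~2 \cite[Observation 1]{HKSS}. Such an estimate says little about the number of moves which \emph{remain} when Avoider loses. In view of the role of the last move, this number seems the more natural one to look at.

\medskip
\noindent\textbf{Our contribution.} We consider the following question: \emph{how many vertices must Avoider leave unpicked, and how much does she lose by naming them in advance?} The first quantity is the \emph{remainder} $\rho(H)$. If the vertices have to be named in advance, it becomes the \emph{deletion number} $\del(H)$, which is the least number of vertices whose deletion yields the outcome $\A$. We always have $\rho\le\del$.

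The outcomes $\A$, $\SL$ and $\E$ correspond to $\rho=0$, $\rho=1$ and $\rho\ge2$. We show that $\rho$ is additive over disjoint unions, so the table of \cite{GGP} is integer addition truncated at~2. Our main result is that, on hypergraphs of rank $k$, the deletion number is bounded by a function of the remainder if and only if $k\le3$. More precisely:
\begin{itemize}
\item in rank 2 we have $\del\le2\rho$, and the factor 2 is optimal;
\item in rank 3, with no linearity assumption, we have $\del\le C\rho$ for an absolute constant $C$;
\item in rank 4, there are hypergraphs with $\rho\le2$ and arbitrarily large $\del$.
\end{itemize}
In particular, every hypergraph of rank~3 with outcome $\SL$ is a bounded number of vertex deletions away from the outcome $\A$. Section~\ref{sec:general} contains the definitions and the general results. Sections~\ref{sec:2}, \ref{sec:3} and~\ref{sec:4} deal with ranks 2, 3 and~4.

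\section{General results on the remainder}\label{sec:general}

\subsection{Definitions and notations}

\paragraph{Hypergraphs.} All hypergraphs are finite. A hypergraph has \emph{rank $k$} if its edges have size at most $k$, and it is \emph{linear} if no two edges have two common vertices. It is \emph{odd} or \emph{even} according to its number of vertices. A \emph{$k$-edge} is an edge of size $k$. Subhypergraphs need not be induced. For $Y\subseteq V(H)$, we obtain $H^{-Y}$ by deleting $Y$ and all edges meeting $Y$, and we set $H[Y]=H^{-(V(H)\setminus Y)}$. For a vertex $x$, we obtain $H^{+x}$ by removing $x$ from the vertex set and from every edge.

In this paper, a \emph{tree} is a hypergraph built from a single vertex by repeatedly adding a 3-edge with exactly one old vertex. Thus trees are odd, connected and linear. A \emph{chain} of length $\ell\ge1$ has distinct vertices $c_0,a_1,c_1,\dots,a_\ell,c_\ell$ and edges $e_i=\{c_{i-1},a_i,c_i\}$. Removing $c_0$ and $c_\ell$ from the vertex set and from the edges of a chain of length $\ell\ge2$ gives a \emph{nunchaku}. The shortest nunchaku is the three-vertex path $P_3$.

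\paragraph{Games.} If Avoider picks $x$, or Enforcer picks $y$, then play continues on the \emph{updated hypergraph} $H^{+x}$, or $H^{-y}$. Avoider has filled an edge when the updated hypergraph contains the empty edge. We call $H$ \emph{safe} if Avoider wins on $H$ as last player (outcome $\A$), and \emph{unsafe} otherwise. We use the following known facts.

\begin{proposition}\label{prop:known}
Let $H$ be a hypergraph.
\begin{enumerate}[label=\textup{(\roman*)}]
\item \textup{(Pairing Principle \cite{HKS}, \cite[Proposition 2.9]{GGP}.)} If there are disjoint pairs of vertices such that every edge contains one of them, then $H$ is safe.
\item \textup{(Super Lemma \cite{Oijid}, \cite[Proposition 2.11]{GGP}.)} If exchanging two vertices $x$ and $y$ is an automorphism of $H$, then $H$ and $H^{+x-y}$ have the same outcome.
\item \textup{(\cite[Proposition 4.9 and Corollary 4.12]{GGP}.)} If $H$ is odd, connected and linear, has edges of size 2 or 3 only, and is not a tree, then $H$ is unsafe. In particular, nunchakus are unsafe.
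\item \textup{(\cite[Proposition 2.3]{GGP}.)} If some $H^{+x}$ has outcome $\E$, then $H$ is unsafe.
\end{enumerate}
\end{proposition}

We mostly use the Super Lemma to replace two edges $\{u,p,q\}$ and $\{u,p,q'\}$, where $q$ and $q'$ have degree~1, by the 2-edge $\{u,p\}$.

\begin{definition}
For an integer $r\ge0$, the \emph{$r$-game} on $H$ stops as soon as at most $r$ vertices are unpicked, and its first player is chosen so that Avoider makes the last move. She wins if she has filled no edge. The \emph{remainder} $\rho(H)$ is the least $r$ for which she has a winning strategy. The \emph{deletion number} $\del(H)$ is the least size of a set $Y$ such that $H^{-Y}$ is safe. Both are infinite if $\varnothing\in E(H)$.
\end{definition}

The 0-game and the 1-game are the usual game with Avoider last and second-to-last respectively. Let $\W_r$ be the class of hypergraphs on which Avoider wins the $r$-game, and let $n=|V(H)|$. Then $H\in\W_r$ if and only if one of the following holds:
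\begin{itemize}
\item $n\le r$ and $\varnothing\notin E(H)$;
\item $n-r$ is positive and odd, and $H^{+x}\in\W_r$ for some $x$;
\item $n-r$ is positive and even, and $H^{-y}\in\W_r$ for all $y$.
\end{itemize}

\subsection{Some basic principles}

The next proposition extends to the remainder several properties of the outcome proved in \cite{GGP}. Comparing a vertex with an isolated one is a familiar device in avoidance games; see \cite{MS} and the $*$-antimonotonicity of \cite{Hockaday}.

\begin{proposition}\label{prop:basic}
Let $H$ be a hypergraph.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Adding an isolated vertex does not change the winner of any $r$-game.
\item If every edge of a hypergraph $H'$ contains an edge of $H$, then $\rho(H')\le\rho(H)$.
\item Avoider wins the $r$-game on $H$ if and only if $r\ge\rho(H)$.
\item For every vertex $v$, we have $\rho(H^{-v})\le\rho(H)\le\min\{\rho(H^{-v})+1,\ \rho(H^{+v})\}$.
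\end{enumerate}
In particular, $\rho(H)\le\del(H)$.
\end{proposition}

\begin{proof}
On a fixed vertex set, removing or enlarging edges cannot harm Avoider. Let $G$ be $H$ with a new isolated vertex $z$. For $v\in V(H)$, renaming $z$ as $v$ in $G^{+v}$ and in $G^{-v}$ therefore shows that
\[ G^{+v}\in\W_r\ \Longrightarrow\ H\in\W_r\ \Longrightarrow\ G^{-v}\in\W_r. \]
As $G^{+z}=G^{-z}=H$, each case of the recursion gives $G\in\W_r\iff H\in\W_r$. This is (i). Adding isolated vertices to equalise the vertex sets, we see that $H\in\W_r$ implies $H'\in\W_r$ in the situation of (ii). This gives (ii), and also $\rho(H^{-v})\le\rho(H)\le\rho(H^{+v})$.

It remains to prove that
\[ \text{(a)}\ \ H^{-v}\in\W_r\Longrightarrow H\in\W_{r+1},\qquad \text{(b)}\ \ H\in\W_r\Longrightarrow H\in\W_{r+1}. \]
We use induction on $n=|V(H)|$. Both are clear if $n\le r+1$, so let $n\ge r+2$. Since $H\in\W_r$ implies $H^{-v}\in\W_r$, it suffices to prove (a). The two games in (a) have the same first player. If it is Avoider, then $H^{-v+x}\in\W_r$ for some $x$, and $H^{+x}\in\W_{r+1}$ by induction. If it is Enforcer, then every $H^{-y}$ is in $\W_{r+1}$ by induction, using (a) for $y\ne v$ and (b) for $y=v$.
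\end{proof}

\begin{lemma}\label{lem:parity}
If $H$ has no empty edge and $|V(H)|-\rho(H)$ is odd, then there are vertices $x$ and $y$ such that $\rho(H^{+x})=\rho(H^{-y})=\rho(H)$.
\end{lemma}

\begin{proof}
Let $r=\rho(H)$. Avoider starts the $r$-game and wins it: let $x$ be her first move. If $r\ge1$, then Enforcer starts the $(r-1)$-game and wins it: let $y$ be his first move. If $r=0$, let $y$ be any vertex. We get $\rho(H^{+x})\le r\le\rho(H^{-y})$, and Proposition~\ref{prop:basic} gives the reverse inequalities.
\end{proof}

\subsection{Remainder of a disjoint union}

\begin{theorem}\label{theo:add}
If $H_1$ and $H_2$ are vertex-disjoint, then $\rho(H_1\cup H_2)=\rho(H_1)+\rho(H_2)$.
\end{theorem}

\begin{proof}
Let $H=H_1\cup H_2$ and $r=\rho(H_1)+\rho(H_2)$. We use induction on $|V(H)|$, and we may assume that there is no empty edge. If $|V(H_i)|-\rho(H_i)$ is odd for some $i$, take $x,y\in V(H_i)$ as in Lemma~\ref{lem:parity}. By induction, $r=\rho(H^{-y})\le\rho(H)\le\rho(H^{+x})=r$.

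Otherwise, $|V(H)|-r$ is even and non-negative. By induction, $\rho(H^{-v})\le r\le\rho(H^{+v})$ for every vertex $v$. The $r$-game either has no move or is started by Enforcer, so Avoider wins it. If $r\ge1$, then the $(r-1)$-game is started by Avoider, so she loses it.
\end{proof}

We will use three consequences freely. The remainder of $H$ is at least the sum of the remainders of any vertex-disjoint subhypergraphs. A disjoint union of safe hypergraphs is safe. Finally, if $\{y\}$ is an edge, then the other edges containing $y$ are irrelevant, so
\begin{equation}\label{eq:one}
\rho(H)=1+\rho(H^{-y}),\qquad\text{while}\qquad \del(H)\le1+\del(H^{-y}).
\end{equation}

\begin{remark}
Let $H$ have $n$ vertices and no empty edge. By Proposition~\ref{prop:basic}(iii), the number of moves that Avoider can be sure to make without filling an edge is $\lceil(n-\rho(H))/2\rceil$ if she starts, and $\lfloor(n-\rho(H))/2\rfloor$ otherwise. Hence Theorem~\ref{theo:add} gives the exact duration of the game on a disjoint union.
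\end{remark}

\section{Hypergraphs of rank 2}\label{sec:2}

A graph is safe if and only if it contains no $P_3$ \cite[Proposition 3.4]{GGP}. Its deletion number is thus its order minus its \emph{dissociation number}, the largest order of an induced subgraph of maximum degree at most~1.

\begin{theorem}\label{theo:2}
Every hypergraph $G$ of rank 2 with no empty edge satisfies $\del(G)\le2\rho(G)$. Equality holds for disjoint unions of copies of $C_5$. If $G$ is an acyclic graph, then $\del(G)=\rho(G)$.
\end{theorem}

\begin{proof}
We use induction on the number of vertices. By \eqref{eq:one} and Theorem~\ref{theo:add}, we may assume that $G$ is a non-empty graph whose components have at least three vertices each.

If some vertex $u$ has degree 1, take a path $uvw$ and let $G'=G^{-\{u,v,w\}}$. Deleting $v$ and $w$ isolates $u$, so $\del(G)\le2+\del(G')$. As $\rho(G)\ge1+\rho(G')$, we are done.

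Otherwise, let $y$ be any vertex. If $\rho(G^{-y})<\rho(G)$, we apply induction to $G^{-y}$. If not, Lemma~\ref{lem:parity} applies to one of $G$ and $G^{-y}$, say $G'$, and gives $x$ with $\rho(G'^{+x})=\rho(G)$. The vertex $x$ has $d\ge1$ neighbours in $G'$, and they form 1-edges of $G'^{+x}$. Let $G''$ be $G'$ without $x$ and these neighbours. Then $\rho(G)=d+\rho(G'')$ by \eqref{eq:one}, and $\del(G)\le1+d+\del(G'')$. This proves the inequality.

We have $\del(C_5)=2$, and $\rho(C_5)=1$ by \cite[Proposition 3.1]{GGP}, which gives the equality case. If $G$ is acyclic, root a component, take a deepest vertex $v$ with at least two proper descendants, and let $D$ consist of $v$ and its descendants. Then $G[D]$ contains a $P_3$, while deleting $v$ splits the rest of $D$ into components of order at most~2. Hence $\rho(G)\ge1+\rho(G^{-D})$ and $\del(G)\le1+\del(G^{-D})$, and induction gives $\del(G)=\rho(G)$.
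\end{proof}

\section{Hypergraphs of rank 3}\label{sec:3}

This section is devoted to the following result.

\begin{theorem}\label{theo:3}
There is an absolute constant $C$ such that every hypergraph $H$ of rank 3 with no empty edge satisfies $\rho(H)\le\del(H)\le C\rho(H)$.
\end{theorem}

\begin{corollary}\label{coro:3}
If Avoider wins as second-to-last player on a hypergraph $H$ of rank 3, then she wins as last player on $H^{-Y}$ for some set $Y$ of at most $C$ vertices.
\end{corollary}

As in rank 2, we find a harmful move that Avoider has to make, and we remove a region around it. However, minimal unsafe hypergraphs may now be arbitrarily large, and so may the region. We grow it as a tree, and we pay for each deleted vertex with an extra edge on that tree. The constants hidden in $O(\cdot)$ are absolute.

\subsection{Autarkies and lean hypergraphs}

The following notions are borrowed from satisfiability \cite{MSp,Kullmann}.

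\begin{definition}
The \emph{trace} of $H$ on $Q\subseteq V(H)$ has vertex set $Q$, and its edges are the non-empty sets $e\cap Q$ with $e\in E(H)$. An \emph{autarky} is a non-empty set on which the trace is safe. A hypergraph with no autarky is \emph{lean}.
\end{definition}

\begin{lemma}\label{lem:autarky}
If the trace of $H$ on $Q$ is safe, then $\del(H)\le\del(H^{-Q})$.
\end{lemma}

\begin{proof}
Let $Y\subseteq V(H)\setminus Q$ be such that $H^{-(Q\cup Y)}$ is safe. The disjoint union of this hypergraph and the trace is safe, and every edge of $H^{-Y}$ contains one of its edges. So $H^{-Y}$ is safe.
\end{proof}

\begin{lemma}\label{lem:ear}
Let $H$ be lean, with at least one vertex and no empty edge. There is a set $Z$ of odd size such that $H^{-Z}$ is lean and $\del(H)\le1+\del(H^{-Z})$.
\end{lemma}

\begin{proof}
Among the proper subsets $U$ of $V(H)$ such that $H[U]$ is lean, which include $\varnothing$, choose a maximal one. The trace $R$ of $H$ on $V(H)\setminus U$ is unsafe. Let $Z$ be a minimal set such that $R[Z]$ is unsafe. It is non-empty, and deleting any vertex from $R[Z]$ gives a safe hypergraph. So Enforcer cannot be the first player of the 0-game on $R[Z]$, which means that $|Z|$ is odd.

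Note that $R[Z]$ is the trace of $H'=H[U\cup Z]$ on $Z$. Suppose $Q$ is an autarky of $H'$. The trace of $H[U]$ on $Q\cap U$ is a subhypergraph of the trace of $H'$ on $Q$, so it is safe, and $Q\cap U=\varnothing$. Thus $Q$ is an autarky of $R[Z]$. Since $R[Z\setminus Q]$ is safe, Lemma~\ref{lem:autarky} makes $R[Z]$ safe, a contradiction.

Hence $H'$ is lean, and $U\cup Z=V(H)$ by maximality. For $z\in Z$, the trace of $H^{-z}$ on $Z\setminus\{z\}$ is $R^{-z}$, which is safe. Therefore $\del(H)\le1+\del(H^{-z})\le1+\del(H^{-Z})$.
\end{proof}

\subsection{Trees with chords and books}

\begin{definition}
Let $T$ be a tree.
\begin{itemize}
\item A \emph{chord} of $T$ is a 3-edge with at least two vertices in $T$ and at most one in each edge of~$T$.
\item A \emph{page} at an edge $f$ of $T$ is a 3-edge with exactly two vertices in $f$.
\item A \emph{book} at a vertex $u$ of $T$ consists of two 3-edges $\{u,p,q\}$ and $\{u,p,q'\}$, where $p,q,q'$ are distinct and outside $T$.
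\end{itemize}
\end{definition}

We show that many disjoint chords or books force a large remainder. This requires two counting lemmas.

\begin{lemma}\label{lem:cut}
Let $F$ be a disjoint union of at most $c$ trees of maximum degree at most 4, with $m$ marked vertices.
\begin{enumerate}[label=\textup{(\roman*)}]
\item For every integer $\kappa\ge1$, removing some edges splits $F$ into at most $c+8m/\kappa$ trees with at most $\kappa$ marks each.
\item $F$ contains at least $(m-2c)/32$ vertex-disjoint trees with at least two marks each.
\end{enumerate}
\end{lemma}

\begin{proof}
In the construction of each tree, make the two new vertices of an edge the children of its old vertex. This defines a rooted forest in the sense of graphs. While possible, take a deepest vertex whose subtree has more than $\kappa$ marks, put it in a set $S$, and discard that subtree. Then $|S|\le m/\kappa$, and each component of the forest minus $S$ has at most $\kappa$ marks. Now remove the at most $4|S|$ edges of $F$ which meet $S$. Each removal adds two components, which gives (i). With $\kappa=16$, the trees with at most one mark hold at most $c+m/2$ marks in total, which gives (ii).
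\end{proof}

\begin{lemma}\label{lem:almost}
Let $G$ have $m$ unsafe subhypergraphs, with no vertex in more than three of them. Suppose their vertex sets can be made pairwise disjoint by discarding at most six vertices from each. Then $\rho(G)\ge m/25$.
\end{lemma}

\begin{proof}
Their intersection graph has at most $12m$ edges, so it has an independent set of size at least $m/25$ by Tur\'an's theorem. Theorem~\ref{theo:add} concludes.
\end{proof}

\begin{lemma}\label{lem:chords}
Let $G$ contain a tree $T$ of maximum degree at most 4, together with $b$ pairwise vertex-disjoint books and $t$ pairwise disjoint chords of $T$. Then $b+t=O(\rho(G)+1)$.
\end{lemma}

\begin{proof}
A tree with two disjoint books is unsafe. Indeed, the Super Lemma turns the books into two 2-edges with one new vertex each, and Proposition~\ref{prop:known}(iii) applies. Marking the vertices of $T$ which carry a book, we get $\rho(G)\ge(b-2)/32$ from Lemma~\ref{lem:cut}(ii).

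We turn to the chords. Mark their vertices in $T$ and apply Lemma~\ref{lem:cut}(i) with $\kappa=3072$. This splits $T$ into at most $c=1+t/128$ trees, which we call \emph{pieces}. A chord is \emph{inner} if its three vertices lie in one piece. A piece together with one inner chord is unsafe by Proposition~\ref{prop:known}(iii). So if at least $t/2$ chords are inner, then $\rho(G)\ge t/(2\kappa)$ and we are done.

Otherwise, keep each piece independently with probability $1/2$. A chord which is not inner has exactly two vertices in kept pieces with probability at least $1/4$. Hence there is a union $F$ of pieces such that $h\ge t/8$ chords have exactly two vertices in $F$. Call the third vertex of such a chord its \emph{tip}. Let $G'$ be the linear hypergraph formed by $F$ and these $h$ chords, and let $r=\rho(G')\le\rho(G)$. We may assume that $r<h$.

Since $G'$ has at least $3h$ vertices, the $r$-game on $G'$ lasts more than $h$ moves. Play its first $h$ moves, with Avoider following a winning strategy and Enforcer picking only tips. The updated hypergraph $G''$ satisfies $\rho(G'')\le r$, and Avoider has picked at least $(h-1)/2$ vertices.

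We now place new marks. Each vertex of Avoider marks one vertex of $F$: itself if it lies in $F$, and another vertex of its chord if it is a tip. No vertex is marked more than twice, so $m\ge(h-1)/4$ vertices are marked. By Lemma~\ref{lem:cut}(ii), $F$ contains at least $(m-2c)/32\ge(t/64-3)/32$ disjoint trees with two marked vertices each.

In each of these trees, choose two marked vertices and, for each, a vertex of Avoider which marks it. Whenever the latter is a tip, add its chord to the tree. The result is connected, linear and 3-uniform, and it contains at least two vertices of Avoider and none of Enforcer. In it, take a shortest sequence of consecutively intersecting edges which joins two distinct vertices of Avoider. By linearity and minimality, this is a chain. If its length is at least 2, then it contains no third vertex of Avoider, so it becomes a nunchaku in $G''$. If its length is 1, then it becomes an edge of size at most~1.

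We thus obtain one unsafe subhypergraph of $G''$ per tree, with at most two vertices outside that tree. Each chord is used at most once, so each vertex lies in at most two of these subhypergraphs. Lemma~\ref{lem:almost} gives $r\ge(t/64-3)/800$.
\end{proof}

\subsection{The region around a move of Avoider}

The next proposition is the core of the proof. Growing a maximal structure of bounded degree and deleting its branch vertices is Simonovits' approach \cite{Sim} to the Erd\H{o}s-P\'osa theorem. Maximal linear trees also appear in the study of 3-uniform hypergraphs without linear cycles \cite{GGS}. Pages, which only occur in non-linear hypergraphs, are ignored during the growth and handled at the end.

\begin{proposition}\label{prop:region}
There is an absolute constant $C_0$ with the following property. For every lean 3-uniform hypergraph $H$ and every vertex $x$, there is a set $W\ni x$ such that $k=\rho(H[W]^{+x})$ satisfies $k\ge1$ and $\del(H)\le C_0k+\del(H^{-W})$.
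\end{proposition}

\begin{proof}
We build a tree $T$ in $H$ and a set $Y$ of vertices to be deleted, in three steps.

\medskip\noindent\emph{Step 1: growing the tree.} Start with $T$ reduced to $x$ and with $Y=\varnothing$. We record some chords and books of $T$, and maintain the following properties.
\begin{enumerate}[label=(P\arabic*)]
\item $T$ has maximum degree at most 4, its vertices of degree at least 3 lie in $Y$, and its edges with no vertex of degree 1 meet $Y$.
\item The recorded chords and books are pairwise vertex-disjoint and have all their vertices in $Y$. If there are $s$ of them, then $|Y|\le5s$.
\end{enumerate}
Extend $T$ to a tree $T^*$ by adding, as long as possible, an edge of $H^{-Y}$ with exactly one vertex in the current tree. The two new vertices of such an edge form an \emph{outer pair}. Call an edge of $H^{-Y}$ \emph{active} if it meets $T^*$, has at most one vertex in $T$, and contains no outer pair. If there is no active edge, Step 1 ends.

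Otherwise, let $e$ be active. It has at least two vertices in $T^*$, by maximality. Take a minimal tree $T'$ with $T\subseteq T'\subseteq T^*$ which contains at least two vertices of $e$. Removing the most recently added edge of $T'$ and its outer pair loses at most one vertex of $e$. So $T'$ contains exactly two vertices of $e$. Moreover, $T'$ arises from $T$ by attaching at most two chains one after the other, each by its end vertex $c_0$. There are two cases.
\begin{itemize}
\item No edge of $T'$ contains both vertices. We replace $T$ by $T'$ and record the chord $e$. We add to $Y$ the vertices of $e$ and the at most two attachment vertices.
\item An edge $f$ of $T'$ contains both. It is not an edge of $T$, so $f=\{u,p,q\}$ with outer pair $\{p,q\}$, and we may write $e=\{u,p,q'\}$ with $q'\notin V(T')$. By minimality, $T'$ is $T$ with a single chain attached, which ends with $f$. We replace $T$ by $T'^{-\{p,q\}}$ and record the book formed by $e$ and $f$. We add to $Y$ the vertices $u,p,q,q'$ and the attachment vertex.
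\end{itemize}
All the edges just used avoid the previous set $Y$. Hence earlier chords and books remain chords and books, and (P2) holds. When a chain is attached, the only existing vertex whose degree grows is the attachment vertex, which enters $Y$. Each vertex outside the previous $Y$ had degree at most 2 and gains at most 2, and new vertices have degree at most 3. So (P1) holds. We then compute a new $T^*$ and repeat. Since $Y$ grows, Step 1 terminates. From then on, $T$, $T^*$ and the outer pairs are fixed.

\medskip\noindent\emph{Step 2: removing the chords.} While $H^{-Y}$ contains a chord of $T$, record it and add its vertices to $Y$. This preserves (P1) and (P2). Let $Y_1$ be the resulting set, and let $s$ be the number of recorded chords and books, so that $|Y_1|\le5s$.

\medskip\noindent\emph{Step 3: handling the pages.} For a set $S$ of vertices, let $N_T(S)$ be the union of $S$ and all edges of $T$ meeting $S$. Thus $|N_T(S)|\le9|S|$. Replace $Y$ by $N_T(Y_1)$.

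By (P1), each component of $T^{-Y_1}$ is a chain or a single vertex, and there are at most $1+8|Y_1|\le1+40s$ components. We scan the chains one at a time. Consider one of them, with edges $e_i=\{c_{i-1},a_i,c_i\}$. Its \emph{left pairs} are the sets $\{c_{i-1},a_i\}$, and its \emph{right pairs} are the sets $\{a_i,c_i\}$. The scan has a \emph{mode}, left or right, which is left at the start of each chain. For $i=1,2,\dots$ in turn, we do the following.
\begin{itemize}
\item Suppose that $H^{-Y}$, for the current $Y$, has a page $g$ at $e_i$ which contains none of the chain's pairs of the current mode. Then we \emph{select} one such $g$, add $N_T(g)$ to $Y$, and switch the mode.
\item Otherwise, we \emph{choose} the pair of $e_i$ of the current mode.
\end{itemize}
Let $\sigma$ be the total number of selected pages. The final set $Y$ satisfies
\begin{equation}\label{eq:Y}
|Y|\le45s+27\sigma.
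\end{equation}
We set $W=V(T^*)\cup Y$.

\begin{claim}\label{cl:cover}
$\del(H)\le|Y|+\del(H^{-W})$.
\end{claim}

\begin{proof}[Proof of Claim \ref{cl:cover}]
Two consecutive edges which both have a chosen pair were scanned in the same mode. So the chosen pairs are disjoint. The outer pairs are disjoint too, and lie outside $T$. We show that every edge $e$ of $H^{-Y}$ meeting $T^*$ contains an outer or a chosen pair. The trace of $H^{-Y}$ on $W\setminus Y$ is then safe by the Pairing Principle, and Lemma~\ref{lem:autarky} concludes.

Suppose $e$ contains no outer pair. By Step 1, it has at least two vertices in $T$. By Step 2, it has at least two vertices in some edge of $T$. Since $e$ avoids $N_T(Y_1)$, this is an edge $e_i$ of one of the scanned chains. No page was selected at $e_i$, as otherwise $e_i\subseteq Y$. If $e=e_i$, we are done. If not, then $e$ is a page at $e_i$ which avoided $Y$ when $e_i$ was scanned. So it contains a pair of the mode used at $e_i$, say that of $e_j$. This pair meets $e\cap e_i$, so $|i-j|\le1$. Since $e$ meets $e_j$, no page was selected at $e_j$ either. Hence $e_i$ and $e_j$ were scanned in the same mode, and the pair was chosen.
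\end{proof}

\begin{claim}\label{cl:pages}
$\sigma\le50\rho(H[W])+1+40s$.
\end{claim}

\begin{proof}[Proof of Claim \ref{cl:pages}]
Couple each page selected in left mode with the next page selected on the same chain, if there is one. This gives at least $(\sigma-1-40s)/2$ couples. We build an unsafe subhypergraph of $H[W]$ from each couple $(g,g')$, selected at $e_i$ and $e_j$ with $i<j$. Since $g'$ avoids $N_T(g)$, the two pages are disjoint and no edge of $T$ meets both.

As $g$ contains no left pair, we have $c_i\in g$ and $a_{i+1}\notin g$. If $c_{i+1}\in g$, then $g$ is also a page at $e_{i+1}$, and we increase $i$ by one. Symmetrically, $c_{j-1}\in g'$ and $a_{j-1}\notin g'$, and we decrease $j$ by one if $c_{j-2}\in g'$. Before and after each adjustment we have $c_i\in g$ and $c_{j-1}\in g'$, so $i$ and $j-1$ differ by at least 2. Hence $j-1\ge i+2$ throughout. Now $g$ and $g'$ are pages at $e_i$ and $e_j$, and
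\[ g\cap e_{i+1}=\{c_i\},\qquad g'\cap e_{j-1}=\{c_{j-1}\},\qquad (g\cup e_i)\cap(g'\cup e_j)=\varnothing. \]

Let $P$ be the chain $e_{i+1},\dots,e_{j-1}$. Write $e_i=\{c_i,p,u\}$ and $g=\{c_i,p,v\}$, so that $p,u\notin V(P)$. If $v\in V(P)$, add $g$ to $P$; it is a chord of $P$, since $v\notin e_{i+1}$. If $v\notin V(P)$, add both $g$ and $e_i$, which form a book. Do the same at the other end. The Super Lemma replaces each book by a 2-edge, and leaves $P$ with two extra edges, each bringing exactly one new vertex. This hypergraph is odd, connected and linear, and it is not a tree. So our subhypergraph is unsafe by Proposition~\ref{prop:known}(iii).

The chains $P$ of different couples are vertex-disjoint, and each subhypergraph has at most six other vertices. The chains $e_i,\dots,e_j$ of different couples have no common edge, so a vertex lies in at most two of them. It also lies in at most one selected page. Lemma~\ref{lem:almost} therefore bounds the number of couples by $25\rho(H[W])$.
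\end{proof}

\begin{claim}\label{cl:first}
$H[W]^{+x}$ is unsafe.
\end{claim}

\begin{proof}[Proof of Claim \ref{cl:first}]
In the first iteration of Step 1, we have $Y=\varnothing$ and $V(T)=\{x\}$. If there were no active edge, then every edge meeting $T^*$ would contain an outer pair, and $V(T^*)$ would be an autarky. As $H$ is lean, this iteration produces a tree containing $x$, with a book or with a chord having one vertex outside the tree. They form a connected subhypergraph $G$ of $H[W]$.

Consider $G^{+x}$, and in the case of a book apply the Super Lemma to $q$ and $q'$. The result is odd and linear. Either it has a 1-edge, or each of its components has a 2-edge. In the latter case, an odd component is unsafe by Proposition~\ref{prop:known}(iii).
\end{proof}

Let $r=\rho(H[W])$. Lemma~\ref{lem:chords} gives $s=O(r+1)$, so $|Y|=O(r+1)$ by \eqref{eq:Y} and Claim~\ref{cl:pages}. Moreover, $k\ge\max\{1,r\}$ by Claim~\ref{cl:first} and Proposition~\ref{prop:basic}. Thus $|Y|=O(k)$, and Claim~\ref{cl:cover} ends the proof.
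\end{proof}

\begin{proof}[Proof of Theorem \ref{theo:3} and Corollary \ref{coro:3}]
Let $C=C_0+1$. We first treat 3-uniform hypergraphs $H$, by induction on the number of vertices. We may assume that $H$ has a vertex and, by Lemma~\ref{lem:autarky}, that it is lean. Take $Z$ as in Lemma~\ref{lem:ear}. If $\rho(H^{-Z})<\rho(H)$, then $\del(H)\le1+C\rho(H^{-Z})\le C\rho(H)$.

Otherwise, $H$ and $H^{-Z}$ are lean, with the same remainder and opposite parities. Lemma~\ref{lem:parity} applies to one of them, say $G$, and gives $x$ with $\rho(G^{+x})=\rho(H)$. Apply Proposition~\ref{prop:region} to $G$ and $x$. Since $G[W]^{+x}$ and $G^{-W}$ are vertex-disjoint subhypergraphs of $G^{+x}$, we have $\rho(H)\ge k+\rho(G^{-W})$. Therefore
\[ \del(H)\le1+\del(G)\le1+C_0k+C\rho(G^{-W})\le C\rho(H). \]

Now let $H$ have rank 3. By \eqref{eq:one}, we may assume that it has no 1-edge. Form a 3-uniform hypergraph $\widehat H$ by replacing each 2-edge $\{u,p\}$ with two edges $\{u,p,q\}$ and $\{u,p,q'\}$, where $q$ and $q'$ are new. Then $\rho(\widehat H)\le\rho(H)$ by Proposition~\ref{prop:basic}(ii). Suppose $\widehat H^{-Y'}$ is safe, and obtain $Y$ from $Y'$ by replacing each new vertex with a vertex of its 2-edge. Applying the same construction to $H^{-Y}$ gives a subhypergraph of $\widehat H^{-Y'}$, so $H^{-Y}$ is safe by the Super Lemma. Hence $\del(H)\le\del(\widehat H)\le C\rho(H)$. The corollary is the case $\rho(H)\le1$.
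\end{proof}

\begin{remark}
Theorem~\ref{theo:3} becomes false if $\rho(H)$ is replaced by the largest number of disjoint unsafe subhypergraphs. Take a cubic graph on $n$ vertices with girth $\Omega(\log n)$, and add a new vertex to each edge. Trees are safe, so there are only $O(n/\log n)$ disjoint unsafe subhypergraphs. By \cite[Theorem 4.7]{GGP}, a safe subhypergraph comes from a subgraph with at most one cycle per component, so it keeps at most $n$ of the $3n/2$ edges. Thus $\del\ge n/6$.
\end{remark}

\section{Hypergraphs of rank 4}\label{sec:4}

\begin{theorem}\label{theo:4}
For every $n\ge2$, there is a hypergraph $H$ of rank 4 on $11n(n-1)$ vertices with $\rho(H)\le2$ and $\del(H)\ge n/2$.
\end{theorem}

The idea is to give Enforcer $n$ ways to win, each of which requires him to give up all the others first. Forcing an order on the moves by means of edges which a premature move would destroy is in the spirit of the reduction in \cite{GO}.

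\subsection{The construction}

For each ordered pair $(i,j)$ of distinct indices in $\{1,\dots,n\}$, take five vertices $w_{ij}$, $s_{ij}^1$, $s_{ij}^2$, $t_{ij}^1$, $t_{ij}^2$. Let $S_i$ be the set of the $3(n-1)$ vertices $w_{ij},s_{ij}^1,s_{ij}^2$ with $j\ne i$. Each $v\in S_i$ has a \emph{partner} $\bar v$: that of $w_{ij}$ is $w_{ji}$, and that of $s_{ij}^\alpha$ is $t_{ij}^\alpha$.

For each $i$, take a new vertex $d_i$ and a nunchaku $N_i$ on new vertices, whose edges $f_v$ are indexed by the vertices $v\in S_i$. Let $a_v$ be the vertex of $f_v$ which has degree 1 in $N_i$. The edges of $H$ are the following sets:
\begin{enumerate}[label=(\alph*)]
\item $\{w_{ij},w_{ji},t_{ij}^\alpha,t_{ji}^\beta\}$, for $i\ne j$ and $\alpha,\beta\in\{1,2\}$;
\item $\{s_{ij}^\alpha,t_{ij}^\alpha,d_i\}$, for $i\ne j$ and $\alpha\in\{1,2\}$;
\item $f_v\cup\{v\}$ and $f_v\cup\{d_i\}$, for all $i$ and $v\in S_i$.
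\end{enumerate}
The edges listed in (b) and (c) are said to have \emph{index} $i$. Each $N_i$ has $6(n-1)-1$ vertices, so $H$ has $11n(n-1)$ vertices and is even.

Let $y$ be a vertex of $N_i$. List the other vertices in the order $a_1,c_1,a_2,c_2,\dots$ of the underlying chain, and split the list into consecutive pairs. Every edge of $N_i$ avoiding $y$ then contains a pair. We call this \emph{pairing $N_i$ around $y$}.

\subsection{Strategies for the two players}

\begin{lemma}\label{lem:avoider}
Avoider wins the 2-game on $H$.
\end{lemma}

\begin{proof}
Enforcer starts. Call an edge \emph{dead} if he has picked one of its vertices. Before each of his moves, some indices are \emph{open}. For every open $i$, the vertices of $N_i$ and $d_i$ are unpicked. All other unpicked vertices are split into pairs, and the following properties hold.
\begin{enumerate}[label=(Q\arabic*)]
\item Every edge is dead, contains a pair, or is of type (c) with an open index.
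\item If $i$ is open, then for all $j$ and $\alpha$, either $\{s_{ij}^\alpha,t_{ij}^\alpha\}$ is a pair or Enforcer has picked $t_{ij}^\alpha$.
\item If $i\ne j$ are both open, then $\{w_{ij},w_{ji}\}$ is a pair.
\end{enumerate}
Initially, all indices are open and the pairs are the sets $\{v,\bar v\}$. As long as (Q1) holds, Avoider has filled no edge. Suppose Enforcer picks $y$.
\begin{itemize}
\item If $y$ belongs to a pair, Avoider picks the other vertex of that pair. If moreover $y\in S_i$ with $i$ open, she pairs $d_i$ with $a_y$, pairs $N_i$ around $a_y$, and closes $i$.
\item If $y\in V(N_i)$ with $i$ open, she picks $d_i$, pairs $N_i$ around $y$, and closes $i$.
\item Suppose $y=d_i$, where $i$ and some other index $j$ are open. Then there is $v\in S_i$ such that $\{v,\bar v\}$ is a pair and all edges containing it are dead. Indeed, if some $\{s_{ij}^\alpha,t_{ij}^\alpha\}$ is a pair, we take $v=s_{ij}^\alpha$. If not, then Enforcer has $t_{ij}^1$ and $t_{ij}^2$ by (Q2), and we take $v=w_{ij}$ by (Q3). Avoider picks $\bar v$, pairs $v$ with $a_v$, pairs $N_i$ around $a_v$, and closes $i$.
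\item Suppose $y=d_i$, where $i$ is the only open index. Deleting any vertex of $N_i$ from the updated hypergraph, and pairing $N_i$ around it, leaves a hypergraph to which the Pairing Principle applies. So the updated hypergraph has remainder at most~1, and Avoider wins the 2-game from there.
\end{itemize}
In the first three cases, a pair only disappears when all edges containing it are dead. When an index is closed, each edge of type (c) with that index is dead or contains a new pair. So (Q1) is preserved. If a pair $\{s_{ij}^\alpha,t_{ij}^\alpha\}$ disappears and $i$ stays open, then $y=t_{ij}^\alpha$. If a pair $\{w_{ij},w_{ji}\}$ disappears, then $i$ and $j$ do not both stay open. So (Q2) and (Q3) are preserved as well.
\end{proof}

Let $H_i$ be the subhypergraph formed by the edges of index $i$ and the edges of type (a) which contain some $w_{ij}$.

\begin{lemma}\label{lem:enforcer}
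Each $H_i$ is unsafe.
\end{lemma}

\begin{proof}
For each $j\ne i$, apply the Super Lemma to $t_{ji}^1$ and $t_{ji}^2$ in $H_i$. The edges of type (a) become the sets $\{w_{ij},w_{ji},t_{ij}^\alpha\}$. The resulting hypergraph is even, so Enforcer starts the 0-game on it.

List $S_i$ as $v_1,\dots,v_m$, with the vertices $w_{ij}$ first. We say that the game is at \emph{stage $h$} if it is Avoider's turn and the following holds. Enforcer has picked $\bar v_1,\dots,\bar v_h$, Avoider has picked $v_1,\dots,v_{h-1}$, all other moves were made in $N_i$, and these moves have updated $N_i$ to an odd unsafe hypergraph $N'$. Enforcer reaches stage 1 by picking $\bar v_1$. We show that, whatever Avoider picks at stage $h$, either the updated hypergraph is unsafe or Enforcer can move to a stage again. As the game is finite, this proves the lemma.
\begin{itemize}
\item She picks $v_h$. If $h<m$, Enforcer picks $\bar v_{h+1}$. If $h=m$, she owns $S_i$, so the updated hypergraph contains $N'$.
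\item She picks $d_i$. Then the updated hypergraph contains $N'$.
\item She picks a vertex $x$ of $N'$. Then $N'^{+x}$ is even and unsafe. If it has a vertex, Enforcer has a move in it which keeps it unsafe, and the game is at stage $h$ again. If it has no vertex, then it has the empty edge, so $\{d_i\}$ is a 1-edge of the updated hypergraph.
\item She picks one vertex of $\{v_g,\bar v_g\}$ with $g>h$. Let $u$ be the other one. If $v_g=w_{ij}$, then our ordering ensures that $t_{ij}^1$ and $t_{ij}^2$ are unpicked, and the 2-edges $\{u,t_{ij}^1\}$ and $\{u,t_{ij}^2\}$ form a $P_3$. Otherwise, the updated hypergraph contains the subhypergraph $G$ on $V(N')\cup\{u,d_i\}$ with edges $\{u,d_i\}$ and $f\cup\{d_i\}$ for $f\in E(N')$. Now $G^{+d_i}$ is the disjoint union of $N'$ and a 1-edge, so it has outcome $\E$. Hence $G$ is unsafe by Proposition~\ref{prop:known}(iv).\qedhere
\end{itemize}
\end{proof}

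\begin{proof}[Proof of Theorem \ref{theo:4}]
We have $\rho(H)\le2$ by Lemma~\ref{lem:avoider}. If $H^{-Y}$ is safe, then $Y$ meets every $H_i$ by Lemma~\ref{lem:enforcer}. No vertex lies in more than two of the $H_i$, so $|Y|\ge n/2$.
\end{proof}

\section*{Conclusion and perspectives}

The remainder is an additive refinement of the outcome. Up to rank~3, Avoider loses only a constant factor by naming in advance the vertices she will leave, whereas her loss is unbounded in rank~4.

The constant given by our proof of Theorem~\ref{theo:3} is very large, and the best lower bound we have for it is 2. Its true value would already be interesting for the outcome $\SL$. The hypergraphs of Section~\ref{sec:4} are not linear, and we do not know whether $\del$ is bounded in terms of $\rho$ on linear hypergraphs of a fixed rank $k\ge4$.

Finally, Theorem~\ref{theo:4} does not settle the case $\rho=1$, because the strategy of Lemma~\ref{lem:avoider} needs Enforcer to start. We expect that this restriction can be lifted, at least at the cost of a larger rank.

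\begin{conjecture}
For some fixed $k$, there are hypergraphs of rank $k$ with outcome $\SL$ and arbitrarily large deletion number.
\end{conjecture}

By Corollary~\ref{coro:3}, any such $k$ is at least 4.

\begin{thebibliography}{99}
\bibitem{BS} J. Bar\'at and M. Stojakovi\'c. On winning fast in Avoider-Enforcer games. arXiv:0910.4402, 2009.
\bibitem{ES} P. Erd\H{o}s and J. L. Selfridge. On a combinatorial game. \emph{J. Combin. Theory Ser. A}, 14:298--301, 1973.
\bibitem{GGP} F. Galliot, V. Gledel and A. Parreau. The Avoider-Enforcer game on hypergraphs of rank 3. arXiv:2503.21672, 2025.
\bibitem{GO} V. Gledel and N. Oijid. Avoidance games are PSPACE-complete. In \emph{Proceedings of STACS}, 2023.
\bibitem{GGS} A. Gy\'arf\'as, E. Gy\H{o}ri and M. Simonovits. On 3-uniform hypergraphs without linear cycles. arXiv:1412.7205, 2014.
\bibitem{HJ} A. W. Hales and R. I. Jewett. Regularity and positional games. \emph{Trans. Amer. Math. Soc.}, 106:222--229, 1963.
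\bibitem{HKSS} D. Hefetz, M. Krivelevich, M. Stojakovi\'c and T. Szab\'o. Fast winning strategies in Avoider-Enforcer games. arXiv:0806.0280, 2008.
\bibitem{HKS} D. Hefetz, M. Krivelevich and T. Szab\'o. Avoider-Enforcer games. \emph{J. Combin. Theory Ser. A}, 114:840--853, 2007.
\bibitem{Hockaday} J. Hockaday. \emph{The combinatorial game theory of Reverse Hex}. MSc thesis, Dalhousie University, 2025. arXiv:2604.22204.
\bibitem{Kullmann} O. Kullmann. Investigations on autark assignments. \emph{Discrete Appl. Math.}, 107:99--137, 2000.
\bibitem{Lu} X. Lu. A matching game. \emph{Discrete Math.}, 94:199--207, 1991.
\bibitem{MS} T. Miltzow and M. Stojakovi\'c. Avoider-Enforcer game is NP-hard. arXiv:2208.06687, 2022.
\bibitem{MSp} B. Monien and E. Speckenmeyer. Solving satisfiability in less than $2^n$ steps. \emph{Discrete Appl. Math.}, 10:287--295, 1985.
\bibitem{Oijid} N. Oijid. PhD thesis, Universit\'e Lyon 1, 2024.
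\bibitem{Sim} M. Simonovits. A new proof and generalizations of a theorem of Erd\H{o}s and P\'osa on graphs without $k+1$ independent circuits. \emph{Acta Math. Acad. Sci. Hungar.}, 18:191--206, 1967.
\end{thebibliography}

\end{document}
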